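# The Ridgeless Limits of the Uniform Kernel Prober

Claude

*Autonomous unpublished manuscript*

## Abstract

The Uniform Kernel Prober (UKP) compares two representations through the kernel ridge regression predictors they induce. We ask what it measures when the ridge tends to zero, for the two kernels with which it was proposed. For piecewise affine representations, such as ReLU networks, we find the exact leading term. With the $\ell_1$ Laplace kernel, the normalized distance converges for every pair of representations. The limit compares the flags of subspaces spanned by the gradients of individual neurons. With the Gaussian kernel and generic networks wider than their input, the limit does not depend on the slopes, the bandwidth or the input density. It is a metric on partitions into linear regions. Between two layers of one network, its square is the number of linear regions created in between.

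## 1 Introduction

Several popular measures of representational similarity are members of one family indexed by a ridge parameter $\lambda$. The GULP distance (Boix-Adserà et al., 2022) is tied to canonical correlation analysis (CCA) at $\lambda=0$, and to centered kernel alignment (CKA; Kornblith et al., 2019) as $\lambda\to\infty$. Mukherjee and Sriperumbudur (2025) extended GULP to nonlinear kernels under the name UKP, with the Gaussian and $\ell_1$ Laplace kernels as their examples. They related it to CKA as $\lambda\to\infty$. What lies at the other end?

One might expect nothing to survive. For an injective representation, the ridge smoother converges strongly to the identity. On a fixed sample, the estimated distance between two such representations tends to zero. Unregularized kernel CCA gives the mean square contingency (Fukumizu et al., 2008), which is infinite for them. We show that the population distance typically diverges, and that the coefficient of the divergence has a precise geometric meaning.

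The closest earlier results concern the spectrum of a single operator. Exact asymptotics are known for tensor products, which include the Laplace kernel on a box (Karol' et al., 2008; Rastegaev, 2018), and for the Gaussian kernel on an interval (Widom, 1964). Altschuler and Parrilo (2021) bound the approximate rank of smooth kernels on algebraic varieties. The image of a network is not a product set, and the UKP distance depends on the relative position of two eigenbases as well as on the eigenvalues. To our knowledge, neither of the following limits has been found before.

1. **Laplace kernel.** For inputs of dimension $m$, the squared distance divided by $\lambda^{-1/2}\log^{m-1}(1/\lambda)$ converges for every pair of piecewise affine representations. We identify the limit, which has a closed form for networks with one hidden layer. When $m\ge2$ and more than $m$ neurons are in general position, it vanishes only if their gradients agree up to order and sign.

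2. **Gaussian kernel.** For a class that contains almost every leaky ReLU network wider than its input, the squared distance divided by $(\log(1/\lambda)/\log\log(1/\lambda))^m$ converges. The limit is an explicit volume, and it vanishes exactly when the two networks have the same linear regions.

Section 2 fixes notation and Section 3 states the limits. Section 4 transfers them to the usual estimator, and Section 5 evaluates them in examples. The proofs are in Appendix A.

## 2 Problem setup

The input distribution $P_X$ has a continuous, strictly positive density $\rho$ on a convex polytope $\mathcal X\subset\mathbb R^m$. A representation $\phi:\mathcal X\to\mathbb R^k$ is *piecewise affine* if $\mathcal X$ is a finite union of $m$-dimensional convex polytopes with disjoint interiors, called *cells*, on each of which $\phi$ is affine. Its coordinates are its *neurons*. Throughout, $\phi$ and $\psi$ are piecewise affine, possibly of different widths.

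We consider
$$K_{\rm Lap}(\zeta,\zeta')=e^{-\|\zeta-\zeta'\|_1},\qquad K_{\rm RBF}(\zeta,\zeta')=e^{-\|\zeta-\zeta'\|_2^2/2}.$$
Other bandwidths amount to rescaling the representations. Let $T_\phi$ be the integral operator on $L^2(P_X)$ with kernel $K(\phi(x),\phi(y))$. With $f(u)=u/(1+u)$, the *smoother* $S_\phi=f(T_\phi/\lambda)$ maps a regression function to its population kernel ridge predictor.

**Definition 1.** The UKP distance and the associated similarity are
$$d_{\lambda,K}(\phi,\psi)=\|S_\phi-S_\psi\|_{\rm HS},\qquad \mathrm{sim}_{\lambda,K}(\phi,\psi)=\frac{\operatorname{Tr}(S_\phi S_\psi)}{\|S_\phi\|_{\rm HS}\|S_\psi\|_{\rm HS}}.$$

This is the distance in the trace formula and the estimator of Mukherjee and Sriperumbudur (2025, Propositions 1 and 2). Their Definition 1, read literally, gives the operator norm of $S_\phi-S_\psi$, which is in general smaller: the proof of their Lemma 1 exchanges a supremum with an expectation. We study the quantity that is computed in practice.

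## 3 Ridgeless limits of $d_{\lambda,K}$

### 3.1 The Laplace kernel

A *flag* is a chain $F=(F_1\subset\dots\subset F_m)$ of subspaces of $\mathbb R^m$ with $\dim F_j=j$. For an ordered $m$-tuple $I=(i_1,\dots,i_m)$ of neurons, put $\phi_I=(\phi_{i_1},\dots,\phi_{i_m})$ and $J_I(x)=|\det D\phi_I(x)|$. When $J_I(x)>0$, let $F_I(x)$ be the flag whose $j$th space is spanned by $\nabla\phi_{i_1}(x),\dots,\nabla\phi_{i_j}(x)$. The *weight* of a flag at $x$ is
$$W_\phi(x,F)=\sum_{I:\,F_I(x)=F}J_I(x).$$
Only a finite set $\mathcal F$ of flags ever has positive weight for $\phi$ or $\psi$.

In a deep network, $m$ neurons can take the same values at distant inputs, and this affects the leading term. We record these coincidences in a matrix. Let $\mathcal X_0\subset\mathcal X$ be the set of full measure specified in Appendix A.1. Let $Z$ be the set of triples $z=(x,F,t)$ with $x\in\mathcal X_0$, $F$ a flag and $t>0$, and write $\int dz=\sum_F\iint dx\,dt$. For $z'=(x',F',t')$, define
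$$M_\phi(z,z')=\frac{\sqrt{\rho(x)\rho(x')}}{t\,t'}\,K_{\rm Lap}(\phi(x),\phi(x'))\sum_I\sqrt{J_I(x)J_I(x')}.\tag{1}$$
The sum runs over the $I$ with $J_I(x),J_I(x')>0$ and
$$\phi_I(x)=\phi_I(x'),\qquad F_I(x)=F,\qquad F_I(x')=F',\qquad t/J_I(x)=t'/J_I(x').$$
In particular, $M_\phi(z,z)=\rho(x)W_\phi(x,F)/t^2$. Let $\delta_z$ denote the standard unit vectors of $\ell^2(Z)$, and $c_{00}$ their linear span.

**Lemma 1.** *The matrix $M_\phi$ is positive semidefinite and has boundedly many nonzero entries per row. For almost every $z$, the vector $\delta_z$ lies in the closure of $(1+M_\phi)c_{00}$.*

See Appendix A.1 for the proof. We put $R_\phi=f(M_\phi)$, using the Friedrichs extension of $M_\phi$, and
$$N_\lambda=\frac{2^{1-m/2}}{\pi^m\,m!\,(m-1)!}\;\lambda^{-1/2}\log^{m-1}(1/\lambda).$$

**Theorem 1.** *For all piecewise affine $\phi$ and $\psi$,*
$$\lim_{\lambda\to0}\frac{d_{\lambda,K_{\rm Lap}}(\phi,\psi)^2}{N_\lambda}=D_{\rm Lap}(\phi,\psi):=\int_Z\|(R_\phi-R_\psi)\delta_z\|^2\,dz<\infty .$$

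The proof is in Appendix A.2. Call $\phi$ *unfolded* if $J_I(x)>0$ and $\phi_I(x')=\phi_I(x)$ imply $x'=x$. Every ReLU or leaky ReLU network with one hidden layer is unfolded, and so is every injective $\phi$ of width $m$.

**Corollary 1.** *If $\phi$ and $\psi$ are unfolded, then, with $0/0=0$,*
$$D_{\rm Lap}(\phi,\psi)=\frac\pi4\int_{\mathcal X}\sqrt{\rho(x)}\,\sum_F\frac{\big(\sqrt{W_\phi(x,F)}-\sqrt{W_\psi(x,F)}\big)^2}{\sqrt{W_\phi(x,F)}+\sqrt{W_\psi(x,F)}}\,dx .$$

The weights also govern the two extreme cases at any depth.

**Corollary 2.** *Suppose that each of $\phi$ and $\psi$ has rank $m$ on some cell.*

1. *The similarity $\mathrm{sim}_{\lambda,K_{\rm Lap}}(\phi,\psi)$ converges. Its limit is zero if and only if $W_\phi W_\psi=0$ almost everywhere.*
2. *If $D_{\rm Lap}(\phi,\psi)=0$, then $W_\phi=W_\psi$ almost everywhere.*
3. *Let $m\ge2$ and $D_{\rm Lap}(\phi,\psi)=0$. Suppose that on a common cell, $\phi$ has more than $m$ nonzero gradients, any $m$ of them independent, and that no two nonzero gradients of $\psi$ are parallel. Then the nonzero gradients of $\phi$ and $\psi$ agree there up to order and sign.*

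Both corollaries are proved in Appendix A.3. By part 1, when $m\ge2$, a representation becomes asymptotically orthogonal to almost every rotation of itself.

### 3.2 The Gaussian kernel

Call $\phi$ *separating* if its cells can be chosen so that $\phi$ has rank $m$ on each, and the images of distinct cells span distinct affine $m$-planes. These cells are then the linear regions of $\phi$ (Montúfar et al., 2014). We write $\mathcal C_\phi$ for the partition they form.

**Proposition 1.** *Consider a fully connected network with activation $\max(s,\alpha s)$, where $0\le\alpha<1$. For almost all weights and biases, the following holds. If, on every activation region, every layer has more than $m$ units of nonzero slope, then the last hidden layer is separating, with the activation regions as cells. For $\alpha>0$, this only requires all widths to exceed $m$.*

The proof is in Appendix A.4. Put
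$$r=r_\lambda=\left\lfloor\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\right\rfloor .$$
Let $P^\phi_n$ be the orthogonal projection onto the functions, not necessarily continuous, that are polynomials of degree at most $n$ on each linear region. The next lemma, proved in Appendix A.5, says that the Gaussian smoother essentially fits each region separately.

**Lemma 2.** *If $\phi$ is separating and $K=K_{\rm RBF}$, then $\|S_\phi-P^\phi_r\|_{\rm HS}^2=o(r^m)$.*

For a convex polytope $C$ and $x\in\operatorname{int}C$, the *Baran norm* is defined by
$$1/\beta_C(x,v)=\sup\{b:\ \text{for some }a\in\mathbb R^m,\ \ x-a+a\cos\theta+bv\sin\theta\in C\ \text{ for all }\theta\}.$$
Let $\Omega_C(x)=\{\xi:\xi\cdot v\le\beta_C(x,v)\text{ for all }v\}$ be its dual unit ball. Burns et al. (2010, Theorems 1.1 and 4.1, Proposition 3.3) show that $\beta_C$ is continuous, is a norm in $v$, and satisfies
$$\beta_C(x,v)=\lim_{s\downarrow0}\frac{V_C(x+isv)}{s},\qquad\int_C\operatorname{vol}\Omega_C(x)\,dx=\frac{(2\pi)^m}{m!}.\tag{2}$$
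Here $V_C$ is the Siciak extremal function of $C$. We write $\Omega_\phi(x)=\Omega_C(x)$, where $C$ is the linear region of $\phi$ that contains $x$.

**Theorem 2.** *If $\phi$ and $\psi$ are separating, then*
$$\lim_{\lambda\to0}\frac{d_{\lambda,K_{\rm RBF}}(\phi,\psi)^2}{r_\lambda^m/m!}=D_{\rm RBF}(\phi,\psi):=\frac{m!}{(2\pi)^m}\int_{\mathcal X}\operatorname{vol}\big(\Omega_\phi(x)\,\triangle\,\Omega_\psi(x)\big)\,dx .$$

**Corollary 3.** *The quantity $\sqrt{D_{\rm RBF}}$ depends only on the two partitions, and is a metric on them. Moreover,*
$$D_{\rm RBF}(\phi,\psi)\ge|\mathcal C_\psi|-|\mathcal C_\phi|,$$
*with equality if and only if $\mathcal C_\psi$ refines $\mathcal C_\phi$.*

The proofs are in Appendices A.6 and A.7. A later layer of a network refines the activation regions of an earlier one. In the setting of Proposition 1, $D_{\rm RBF}$ between two layers is therefore the number of regions created between them.

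## 4 Statistical estimation of the limits

Let $\hat d_{\lambda,K}$ be the plug-in estimator based on $n$ independent inputs. For kernels bounded by one and $\lambda\le1$, Theorem 2 of Mukherjee and Sriperumbudur (2025) gives
$$|\hat d_{\lambda,K}^{\,2}-d_{\lambda,K}^2|\le A_\delta\,\lambda^{-3}n^{-1/2}$$
with probability at least $1-\delta$, where $A_\delta$ depends only on $\delta$. Both normalizations in Section 3 diverge, so we obtain the following.

**Corollary 4.** *If $\lambda_n\to0$ and $\lambda_n\ge n^{-1/6}$, then Theorems 1 and 2 hold in probability for $\hat d_{\lambda_n,K}$.*

We have not tried to optimize this range of $\lambda_n$.

### 4.1 Relation to other comparison measures

The similarity in Definition 1 is normalized kernel ridge CCA. Taking one representation constant in either theorem gives the asymptotics of $\|S_\phi\|_{\rm HS}$, and polarization then gives the limit of the similarity. For the Gaussian kernel, this limit is
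$$\frac{|\mathcal C_\phi|+|\mathcal C_\psi|-D_{\rm RBF}(\phi,\psi)}{2\sqrt{|\mathcal C_\phi|\,|\mathcal C_\psi|}}.$$
Unlike the mean square contingency, the normalized limit depends strongly on the kernel.

Some measures are designed to match individual neurons (Khosla and Williams, 2023) or to compare local geometry (Cayco-Gajic and Pellegrino, 2026). UKP acquires sensitivities of both kinds from the kernel alone, without computing a matching or a derivative.

## 5 Examples

### 5.1 Neither limit controls the other

Let $P_X$ be uniform on $[0,1]$ and $\phi_a(x)=((x-a)_+,(a-x)_+)$, with $0<a<1$. These maps are unfolded and separating, and $W_{\phi_a}=1$.

Since $\beta_{[a,b]}(x,v)=|v|/\sqrt{(x-a)(b-x)}$, in dimension one $D_{\rm RBF}$ is the $L^1$ distance between the sums of the arcsine densities of the regions. For $\phi_{1/3}$ and $\phi_{2/3}$, the difference of these sums changes sign only at $1/2$. Integrating it, and using Corollary 1, gives:

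| Pair | $D_{\rm Lap}$ | $D_{\rm RBF}$ |
|---|---|---|
| $\phi_{1/3}$ and $\phi_{2/3}$ | $0$ | $4/3$ |
| $\phi_a$ and $2\phi_a$ | $\frac\pi4(\sqrt2-1)^3$ | $0$ |

### 5.2 Folds affect the leading term

Let $P_X$ be uniform on $[-1,1]$, $\phi(x)=|x|$ and $\psi(x)=x$. Then $W_\phi=W_\psi$. On the pair $\{x,-x\}$, however, $M_\phi$ has eigenvalues $t^{-2}$ and $0$, while $M_\psi$ is $t^{-2}/2$ times the identity. Theorem 1 gives $D_{\rm Lap}=\frac\pi4(5-3\sqrt2)>0$.

### 5.3 Counting topological orderings

Let $\phi$ be injective of width $m$, and let $G$ be a directed acyclic graph on its neurons. Put $\psi_i=\phi_i+\sum_{j\to i}A_{ij}\phi_j$, with arbitrary nonzero edge weights. At each input, both representations have $m!$ flags, all of the same weight.

The span of $\{\nabla\phi_j:j\in E\}$ contains $\nabla\psi_i$ exactly when $E$ contains $i$ and its parents. The shared flags therefore correspond to the topological orderings of $G$. By Corollary 1,
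$$\lim_{\lambda\to0}\mathrm{sim}_{\lambda,K_{\rm Lap}}(\phi,\psi)=\frac{\#\{\text{topological orderings of }G\}}{m!}.$$

## 6 Conclusion and future work

As the ridge vanishes, the Laplace version of UKP compares the gradients of neurons, while the Gaussian version compares only the places where those gradients change. Our results give no rate of convergence. Both normalizations involve logarithms, so we expect the convergence to be slow, and we make no claim about the values of $\lambda$ used in practice. Smooth activations, and the Gaussian limit for representations that are not separating, are not treated here.

## A Proofs

Except in A.5, we identify $L^2(P_X)$ with $L^2(\mathcal X,dx)$ through multiplication by $\sqrt\rho$. The kernel of $T_\phi$ then becomes $\sqrt{\rho(x)\rho(y)}\,K(\phi(x),\phi(y))$. Scalars are complex. We repeatedly use Jensen's inequality in the form
$$\langle v,f(A)v\rangle\le f(\langle v,Av\rangle)\qquad(A\ge0,\ \|v\|=1).\tag{3}$$
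In A.1–A.3, the cells are those of a common refinement for $\phi$ and $\psi$.

### A.1 Proof of Lemma 1

A *branch* of $\phi_I$ is an affine map of $\mathbb R^m$ that agrees with $\phi_I$ on a cell. Let $\Gamma$ be the countable group generated by the maps $\Phi'^{-1}\Phi$, where $\Phi$ and $\Phi'$ are invertible branches of the same $\phi_I$, or of the same $\psi_I$. Let $\mathcal N$ be the union of the following null sets:

- the boundaries of the cells;
- the fixed point sets of the nontrivial elements of $\Gamma$;
- the sets $\Phi^{-1}(\phi_I(C))$, where $\Phi$ is an invertible branch of $\phi_I$ and $J_I=0$ on the cell $C$, and their analogues for $\psi$.

Put $\mathcal X_0=\mathcal X\setminus\Gamma\mathcal N$. An element $\gamma\in\Gamma$ with linear part $L_\gamma$ acts on triples by
$$\gamma(x,F,t)=\big(\gamma x,\ L_\gamma^{-T}F,\ t/|\det L_\gamma|\big).$$
This action preserves $dz$. Distinct points of one orbit in $Z$ have distinct base points $x$.

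Let $x\in\mathcal X_0$ and $J_I(x)>0$. Every solution of $\phi_I(x')=\phi_I(x)$ has the form $x'=\tau x$, where $\tau=\Phi'^{-1}\Phi$ and $\Phi,\Phi'$ are the branches at $x,x'$. So $x'\in\mathcal X_0$, there is at most one solution per cell, and $|\det L_\tau|=J_I(x)/J_I(x')$. The term $I$ in (1) links $z=(x,F_I(x),t)$ exactly to these points $\tau z$. This bounds the number of entries per row and shows that $M=M_\phi$ preserves orbits.

For fixed $I$, group the triples with $F=F_I(x)$ by the value of $(\phi_I(x),t/J_I(x))$. The term $I$ is block diagonal, and each block has the form $v(z)v(z')K_{\rm Lap}(\phi(x),\phi(x'))$. Hence $M\ge0$.

For the last claim we use the dimension argument of Nelson (1974), written in terms of mass transport (Aldous and Lyons, 2007). Rows with $F\notin\mathcal F$ vanish, so we may restrict to $F\in\mathcal F$. If $G\ge0$ is measurable and supported on pairs in a common orbit, invariance of $dz$ gives
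$$\int\sum_{z'}G(z,z')\,dz=\int\sum_{z'}G(z',z)\,dz.\tag{4}$$

Let $P$ project onto the orthogonal complement of $(1+M)c_{00}$, and let $E$ project onto the coordinates with $t<\varepsilon$. The compression $M_\varepsilon$ of $M$ to $\{t\ge\varepsilon\}$ is bounded and positive semidefinite. If $Ph=h$ and $Eh=0$, then $(1+M_\varepsilon)h=0$, so $h=0$. The partial isometry $U$ in the polar decomposition of $EP$ therefore satisfies $U^*U=P$ and $UU^*\le E$.

Gram–Schmidt orthogonalization of the vectors $(1+M)\delta_{\gamma z}$ shows that $P$ has measurable entries. So does $U$, which is the strong limit of $EP(PEP+1/n)^{-1/2}$. Applying (4) to $|U(z,z')|^2$ gives
$$\int\|P\delta_z\|^2dz=\int (UU^*)(z,z)\,dz\le\varepsilon\,|\mathcal F|\operatorname{vol}\mathcal X .$$
Letting $\varepsilon\to0$ proves the claim. The same orthogonalization now shows that $R_\phi=1-(1+M)^{-1}$ has measurable entries. ∎

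### A.2 Proof of Theorem 1

We first describe the frequencies that matter. Given a flag $F$, choose an orthonormal basis whose first $j$ vectors span $F_j$ for every $j$. Let $\xi_1,\dots,\xi_m$ be the coordinates of $\xi$ in this basis. We write $(\lambda,\xi)\to(F,t)$ if
$$\lambda\to0,\qquad|\xi_m|\to\infty,\qquad|\xi_j/\xi_{j+1}|\to\infty\ \ (j<m),\qquad 2^{-m/2}\sqrt\lambda\,|\xi_1\cdots\xi_m|\to t .$$
An invertible linear map $L$ is triangular in the bases chosen for $F$ and $LF$. Hence
$$(\lambda,\xi)\to(F,t)\quad\Longrightarrow\quad(\lambda,L\xi)\to(LF,|\det L|\,t).\tag{5}$$

Let $p(\eta)=\prod_i[\pi(1+\eta_i^2)]^{-1}$, for vectors $\eta$ of any length. For a basis $B$ of $\mathbb R^m$, viewed as a matrix of columns, put $p_B(\xi)=p(B^{-1}\xi)$. Say that $B$ *generates* $F$ if the initial segments of some ordering of $B$ span the spaces $F_j$. That ordering is then unique. As $(\lambda,\xi)\to(F,t)$,
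$$\frac{p_B(\xi)}{\lambda}\to\begin{cases}(2\pi)^{-m}(\det B)^2\,t^{-2}&\text{if }B\text{ generates }F,\\0&\text{otherwise.}\end{cases}\tag{6}$$

The first case follows from (5). For the second, let $c_1,\dots,c_m$ be the basis dual to $B$. Let $j(i)$ be the least $j$ such that $c_i$ does not vanish on $F_j$, so that $|c_i(\xi)|\asymp|\xi_{j(i)}|$. Order the basis so that $j(i)$ is nondecreasing. The independent functionals $c_i,\dots,c_m$ vanish on $F_{j(i)-1}$, so $j(i)\le i$. Equality for all $i$ would mean that $B$ generates $F$. Otherwise $\prod|c_i(\xi)|/\prod|\xi_i|\to\infty$, which proves (6).

The next lemma is a multiscale form of the big jump principle for heavy-tailed sums (Foss et al., 2013). Write $e_\xi(x)=e^{i\xi\cdot x}$.

**Lemma 3.** *Let $\Phi(x)=Ax+b$, where $A$ has rows $a_1,\dots,a_k$. For $g\in C_c^\infty(\mathbb R^m)$, put*
$$u_\xi(\zeta)=\int g(x)e_\xi(x)K_{\rm Lap}(\Phi(x),\zeta)\,dx .$$
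*Then $|u_\xi(\zeta)|\lesssim q(\xi):=\sum_Bp_B(\xi)$, where $B$ runs over the bases drawn from the $a_i$ and the standard basis. As $(\lambda,\xi)\to(F,t)$,*
$$\frac{u_\xi(\zeta)}\lambda=\frac1{t^2}\sum_{I:\,F_I=F}J_I\,(ge_\xi)(x_I)\,K_{\rm Lap}(\Phi(x_I),\zeta)+o(1),\qquad x_I=\Phi_I^{-1}(\zeta_I).$$
*Both estimates are uniform in $\zeta\in\mathbb R^k$.*

*Proof.* We may assume that $A$ has rank $m$. Indeed, append the neurons $x_1,\dots,x_m$, and give $\zeta$ the new coordinates $(s,\dots,s)$, where $s>\max_jx_j$ on $\operatorname{supp}g$. Replace $g$ by $ge^{ms-\sum x_j}$. Then $u_\xi$ is unchanged, and $x_I\notin\operatorname{supp}g$ whenever $I$ uses a new neuron.

With $\hat g(\omega)=\int ge_{-\omega}$, the Fourier representation of the kernel gives
$$u_\xi(\zeta)=\int_{\mathbb R^k}\hat g(A^T\eta-\xi)\,e^{i\eta\cdot(\zeta-b)}\,p(\eta)\,d\eta .$$
For each unordered basis $B=(a_i)_{i\in I}$, write $a_j=\sum_{i\in I}\mu_{ij}a_i$ for $j\notin I$, and put
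$$G_I=\{\eta:\ |\eta_j|\le|\eta_i|\text{ whenever }\mu_{ij}\ne0\}.$$
If the $|\eta_i|$ are distinct, $\eta$ lies in exactly one $G_I$: that of the basis chosen greedily in decreasing order of $|\eta_i|$.

On $G_I$, use the variables $\omega=A^T\eta-\xi$ and $\eta'=\eta_{I^c}$. With $w=(\zeta-\Phi(x_I))_{I^c}$, the contribution of $G_I$ is
$$\frac{e_\xi(x_I)}{J_I}\iint\hat g(\omega)e^{i\omega\cdot x_I}\;p(\eta')e^{i\eta'\cdot w}\;p(\eta_I)\mathbf 1_{G_I}\,d\omega\,d\eta'.$$
The coordinates of $B^{-1}(\xi+\omega)$ are $\eta_i+\sum_j\mu_{ij}\eta_j$, and these are $O(|\eta_i|)$ on $G_I$. Therefore
$$p(\eta_I)\mathbf 1_{G_I}\lesssim p_B(\xi+\omega)\lesssim(1+|\omega|)^{2m}p_B(\xi).$$
This proves the first estimate. By (6), it also shows that the contribution is $o(\lambda)$ unless $B$ generates $F$.

Suppose that $B$ generates $F$, and fix $\omega$ and $\eta'$. Then $\eta_I-B^{-1}\xi$ is constant, and every coordinate of $B^{-1}\xi$ diverges. So $\lambda^{-1}p(\eta_I)\mathbf 1_{G_I}\to(2\pi)^{-m}J_I^2t^{-2}$. Dominated convergence and Fourier inversion give the stated term. The convergence is uniform because $\zeta$ enters only through factors of modulus one. ∎

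**Lemma 4.** *Let $q=\sum_Bp_B$ be a finite sum, and let $H_\lambda$ be measurable with $0\le H_\lambda(\xi)\lesssim\min(1,q(\xi)/\lambda)$. Let $\underline H(F,t)$ and $\overline H(F,t)$ be its lower and upper limits as $(\lambda,\xi)\to(F,t)$. Then, as $\lambda\to0$, every limit point of $(2\pi)^{-m}N_\lambda^{-1}\int H_\lambda\,d\xi$ lies between $\sum_F\int_0^\infty\underline H\,dt$ and $\sum_F\int_0^\infty\overline H\,dt$.*

*Proof.* Write $H_\lambda=\sum_BH_\lambda p_B/q$. The term $B$ is $\lesssim\min(1,p_B/\lambda)$. Put $c=B^{-1}\xi$ and $\Pi=\prod|c_j|$. Where all $|c_j|>1$, use as variables the signs of the $c_j$ and
$$t=2^{-m/2}\sqrt\lambda\,|\det B|\,\Pi,\qquad\theta_j=\log|c_j|/\log\Pi .$$
Then $\theta$ ranges over a simplex of volume $1/(m-1)!$, and
$$d\xi=2^{m/2}\lambda^{-1/2}(\log\Pi)^{m-1}\,dt\,d\theta_1\cdots d\theta_{m-1}.$$
After division by $N_\lambda$, the integrand is dominated by a multiple of $\min(1,t^{-2})(1+\log_+t)^{m-1}$. The same calculation in fewer variables shows that the region where some $|c_j|\le1$ contributes $o(N_\lambda)$.

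Fix the signs, $t$, and a point $\theta$ with distinct positive coordinates. Then $\log\Pi\sim\frac12\log(1/\lambda)$ and $(\lambda,\xi)\to(F,t)$, where $F$ is generated by $B$ in decreasing order of $\theta_j$. Each of these $m!$ flags thus receives the factor
$$\frac{2^m\,2^{m/2}\,2^{1-m}}{m!\,(m-1)!}\,\lambda^{-1/2}\log^{m-1}(1/\lambda)=(2\pi)^mN_\lambda .$$
By (6), the ratios $p_B/q$ converge at each such flag. Their limits sum to one over the $B$ that generate it. At a flag generated by no $B$, we have $\overline H=0$. Fatou's lemma, applied in both directions, finishes the proof. ∎

We now prove the theorem. Define measures on $\mathcal X$ by
$$\nu_\lambda(E)=N_\lambda^{-1}\|(S_\phi-S_\psi)\mathbf 1_E\|_{\rm HS}^2 .$$

**Step 1: weak limits have bounded densities.** Let $Q$ be a cube, $C$ a cell and $E=Q\cap C$. Let $\Phi$ be the affine extension of $\phi|_C$, and let $T_C$ have kernel $K_{\rm Lap}(\Phi(x),\Phi(y))$. Choose a smooth $0\le\chi\le1$ that equals one on $Q$ and is supported in the doubled cube $2Q$. Then
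$$\|S_\phi\mathbf 1_E\|_{\rm HS}^2\le\operatorname{Tr}(\mathbf 1_ES_\phi\mathbf 1_E)\le\operatorname{Tr}f(\mathbf 1_ET_\phi\mathbf 1_E/\lambda)\le\operatorname{Tr}f(\|\rho\|_\infty\,\chi T_C\chi/\lambda).$$
The second inequality is (3) in an eigenbasis of $\mathbf 1_ET_\phi\mathbf 1_E$, and the third is the min-max principle.

Apply (3) again in the Fourier basis of $2Q$, and average over translates of the frequency lattice. The last trace is at most
$$\frac{\operatorname{vol}(2Q)}{(2\pi)^m}\int f\!\left(\frac{\|\rho\|_\infty\langle\chi e_\xi,T_C\chi e_\xi\rangle}{\lambda\operatorname{vol}(2Q)}\right)d\xi .$$
In Lemma 3 with $\zeta=\Phi(y)$, every $x_I$ equals $y$. So $\langle\chi e_\xi,T_C\chi e_\xi\rangle/\lambda\to W_\phi(C,F)\|\chi\|^2/t^2$, where $W_\phi(C,F)$ is the weight on $C$.

Apply Lemma 4, do the same for $\psi$, and sum over cells. This gives $\limsup\nu_\lambda(Q)\lesssim\operatorname{vol}Q$, with a constant independent of $Q$. Hence the masses of the $\nu_\lambda$ stay bounded, and every weak limit $\nu$ has a bounded density.

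**Step 2: $T_\phi/\lambda$ acts on wave packets as $M_\phi$.** Fix $z_0=(x_0,F,t)\in Z$ and a real $g\in C_c^\infty$ with $\|g\|_2=1$. Put $g_\varepsilon(x)=\varepsilon^{-m/2}g((x-x_0)/\varepsilon)$. For $z=\gamma z_0\in Z$, define
$$w_z(y)=\sqrt{\frac{\rho(\gamma x_0)}{\rho(y)\,|\det L_\gamma|}}\;(g_\varepsilon e_\xi)(\gamma^{-1}y).$$
For $v\in c_{00}$ supported on the orbit of $z_0$, put $w[v]=\sum_zv(z)w_z$. Write $a\approx b$ if
$$\lim_{\varepsilon\to0}\ \limsup_{(\lambda,\xi)\to(F,t)}\|a-b\|=0 .$$
Finitely many packets have disjoint supports for small $\varepsilon$, so $\|w[v]\|\approx\|v\|$. We claim that
$$\lambda^{-1}T_\phi\,w[v]\approx w[M_\phi v].\tag{7}$$

It suffices to take $v=\delta_z$ with $z=\gamma z_0=(x,G,s)$. The function $\sqrt\rho\,w_z$ is supported inside one cell. Up to a constant phase, it is a fixed smooth function times a wave of frequency $\xi'=L_\gamma^{-T}\xi$. By (5), $(\lambda,\xi')\to(G,s)$. Lemma 3 with $\zeta=\phi(y)$ gives, uniformly in $y\in\mathcal X$,
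$$\lambda^{-1}T_\phi w_z(y)=\frac{\sqrt{\rho(y)}}{s^2}\sum_{I:\,F_I(x)=G}J_I(x)\,(\sqrt\rho\,w_z)(x_I)\,K_{\rm Lap}(\phi(x_I),\phi(y))+o(1).$$

For small $\varepsilon$, the term $I$ is supported near the solutions $x'=\tau x$ of $\phi_I(x')=\phi_I(x)$ described in A.1. Near $x'$ we have $x_I=\tau^{-1}y$. There the term equals $w_{\tau z}(y)$ times a continuous function of $y$, whose value at $x'$ is
$$\sqrt{\rho(x)\rho(x')}\;K_{\rm Lap}(\phi(x),\phi(x'))\;J_I(x)|\det L_\tau|^{1/2}s^{-2}.$$
With $s'=s/|\det L_\tau|$, we have $J_I(x)|\det L_\tau|^{1/2}s^{-2}=\sqrt{J_I(x)J_I(x')}/(ss')$. So this value is the term $I$ of $M_\phi(\tau z,z)$, which proves (7).

**Step 3: resolvents.** Let $z_0$ satisfy the conclusion of Lemma 1 for both representations. Given $\kappa>0$, choose $v\in c_{00}$ on its orbit with $\|(1+M_\phi)v-\delta_{z_0}\|\le\kappa$. The operators $1-R_\phi=(1+M_\phi)^{-1}$ and $1-S_\phi=(1+T_\phi/\lambda)^{-1}$ are contractions. By (7),
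$$\|v-(1-R_\phi)\delta_{z_0}\|\le\kappa,\qquad\|w[v]-(1-S_\phi)w_{z_0}\|\le\kappa+o(1),$$
where $o(1)$ refers to the iterated limit in Step 2. Choose $v'$ in the same way for $\psi$, use $\|w[v-v']\|\approx\|v-v'\|$, and let $\kappa\to0$. We obtain
$$\|(S_\phi-S_\psi)w_{z_0}\|\approx\|(R_\phi-R_\psi)\delta_{z_0}\|.\tag{8}$$

**Step 4: the density of $\nu$.** Put $h_\varepsilon=g_\varepsilon\sqrt{\rho(x_0)/\rho}$, so that $w_{z_0}=h_\varepsilon e_\xi$. Let $H_\lambda(\xi)=\|(S_\phi-S_\psi)(h_\varepsilon e_\xi)\|^2$. By Plancherel's theorem,
$$\int h_\varepsilon^2\,d\nu_\lambda=(2\pi)^{-m}N_\lambda^{-1}\int H_\lambda(\xi)\,d\xi .$$
We have $\|S_\phi w\|^2\le\min(\|w\|^2,\langle w,T_\phi w\rangle/\lambda)$, and likewise for $\psi$. Lemma 3 therefore shows that Lemma 4 applies to $H_\lambda$ for each small $\varepsilon$. As in Step 1, it also gives $\overline H(F,t)\lesssim\min(1,t^{-2})\mathbf 1_{F\in\mathcal F}$, uniformly in $\varepsilon$.

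Pass to the limit $\nu$, and then let $\varepsilon\to0$. By (8), Fubini's theorem and dominated convergence, for almost every $x_0$,
$$\lim_{\varepsilon\to0}\int h_\varepsilon^2\,d\nu=\sum_F\int_0^\infty\|(R_\phi-R_\psi)\delta_{(x_0,F,t)}\|^2dt .$$
At Lebesgue points, the left side is the density of $\nu$. So all weak limits coincide. Since $\mathcal X$ is compact, $\nu_\lambda(\mathcal X)\to D_{\rm Lap}(\phi,\psi)$. ∎

### A.3 Proof of Corollaries 1 and 2

For an unfolded representation, $M_\phi$ is diagonal. Corollary 1 then follows from
$$\int_0^\infty\Big(\frac{a^2}{a^2+t^2}-\frac{b^2}{b^2+t^2}\Big)^2dt=\frac\pi4\,\frac{(a-b)^2}{a+b}.$$

We turn to Corollary 2. Since $\Gamma$ is countable, a property that holds at almost every $z$ holds on the whole orbit of almost every $z$. Also $M_\phi\delta_z=R_\phi(1+M_\phi)\delta_z$. Together with (3), this shows that $R_\phi\delta_z=0$ exactly when $W_\phi(x,F)=0$.

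*Part 1.* Theorem 1 with $\psi$ constant gives $\|S_\phi\|^2_{\rm HS}/N_\lambda\to\int\|R_\phi\delta_z\|^2dz>0$. By polarization, the similarity converges to a positive multiple of $\int(R_\phi R_\psi)(z,z)\,dz$. This vanishes if $W_\phi W_\psi=0$ almost everywhere.

Conversely, $\int R_\phi(z,z)\,dz<\infty$ by (3). Thus (4) allows us to move a factor $R_\phi^{1/2}$ cyclically, and the integral equals $\int\|R_\psi^{1/2}R_\phi^{1/2}\delta_z\|^2dz$. If it vanishes, $R_\phi$ and $R_\psi$ have orthogonal ranges on almost every orbit. Then $\langle M_\phi\delta_z,M_\psi\delta_z\rangle=0$. All entries are nonnegative, so $M_\phi(z,z)M_\psi(z,z)=0$.

*Part 2.* If $D_{\rm Lap}=0$, then $R_\phi=R_\psi$ on almost every orbit. Hence $M_\phi=M_\psi$ there, and the diagonals agree.

*Part 3.* When the rank is $m$, the lines $F_1$ in flags of positive weight are exactly the lines spanned by nonzero gradients. By part 2, after reordering and changing signs, the nonzero gradients are $a_1,\dots,a_k$ for $\phi$ and $\sigma_1a_1,\dots,\sigma_ka_k$ for $\psi$, with $\sigma_1\ge\dots\ge\sigma_k>0$.

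By general position, a flag of positive weight determines $i_1,\dots,i_{m-1}$, while $i_m$ can be any other index. Equality of the weights says that $\sigma_{i_1}\cdots\sigma_{i_{m-1}}$, times a positively weighted average of the other $\sigma_i$, equals one. Apply this to the first $m-1$ indices and to the last $m-1$ indices:
$$1\ \ge\ \sigma_1\cdots\sigma_{m-1}\,\sigma_k\ \ge\ \sigma_1\,\sigma_{k-m+2}\cdots\sigma_k\ \ge\ 1 .$$
The three equalities give, in turn, $\sigma_m=\sigma_k$, then $\sigma_j=\sigma_{j+k-m}$ for $2\le j<m$, and finally $\sigma_1=\sigma_{k-m+1}$. Since $k>m$, all the $\sigma_i$ are equal, and hence equal to one. ∎

### A.4 Proof of Proposition 1

For almost all biases, no preactivation vanishes on an open set, so the closed activation regions cover $\mathcal X$. Fix two activation patterns with more than $m$ nonzero slopes in every layer. Each pattern defines an affine map from $\mathbb R^m$ to each layer. We show by induction that, almost everywhere, these maps are injective and have different images once the patterns have differed.

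Let $\Lambda,\Lambda'$ be the images so far. Let $L$ be the next affine layer, and $D,D'$ its diagonal matrices of slopes. For almost every $L$, the maps $DL|_\Lambda$ and $D'L|_{\Lambda'}$ are injective. For fixed $y\in\Lambda'$, consider the condition that $DL|_\Lambda$ is injective and $D'Ly\notin DL\Lambda$. It says that a polynomial in $L$ is nonzero, so one example suffices.

- If $\Lambda\neq\Lambda'$, take $y\in\Lambda'\setminus\Lambda$. We can prescribe $Ly$ independently of $L|_\Lambda$. Since $\operatorname{rank}D'>m$, we can make $D'Ly$ avoid the $m$-plane $DL\Lambda$.
- If $\Lambda=\Lambda'$ and $D_{ii}\ne D'_{ii}$, take $L_i\equiv1$, and use the other units to make $DL|_\Lambda$ injective. The $i$th coordinate separates the two images.

There are finitely many patterns, so Fubini's theorem completes the proof. ∎

### A.5 Proof of Lemma 2

The functions $h_\alpha(\zeta)=\zeta^\alpha e^{-\zeta\cdot\zeta/2}/\sqrt{\alpha!}$ form an orthonormal basis of the Gaussian RKHS $\mathcal H$. Write $P_n=P_n^\phi$ and $\Delta=|\mathcal C_\phi|\,r^m/m!$, so that $\operatorname{Tr}P_r\sim\Delta$. Fix $0<\varepsilon<1$, and note that $r\log r\sim\log(1/\lambda)$.

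*Upper bound.* This is the usual polynomial approximation argument (compare Altschuler and Parrilo, 2021). A unit vector $h\in\mathcal H$ is entire, with $|h(\zeta)|\le e^{|\operatorname{Im}\zeta|^2}$. Apply Cauchy's estimates to $s\mapsto h(s\zeta)$ on $|s|=\sqrt n$. The Taylor remainder $E_nh$ of degree $n$ then satisfies $|E_nh|^2\le e^{O(n)}n^{-n}$ on $\phi(\mathcal X)$.

Taking the supremum over $h$ gives the same bound for $\sum_\alpha|E_nh_\alpha|^2$. Hence
$$\operatorname{Tr}[(1-P_n)T_\phi]=\sum_\alpha\|(1-P_n)(h_\alpha\circ\phi)\|^2\le e^{O(n)}n^{-n}.$$
For $n=\lceil(1+\varepsilon)r\rceil$ this is $o(\lambda)$. Since $S_\phi\le1$ and $S_\phi\le T_\phi/\lambda$,
$$\operatorname{Tr}S_\phi\le\operatorname{Tr}P_n+o(1)=\big((1+\varepsilon)^m+o(1)\big)\Delta .$$

*Lower bound.* For each cell $C$, let $L_C$ be an affine left inverse of $\phi|_C$. As $\phi$ is separating, some product $q_C$ of affine functions vanishes on the images of all the other cells, but not identically on $\phi(C)$. Put $n=\lfloor(1-\varepsilon)r\rfloor$. Let $\mathcal V$ consist of the functions $G\circ\phi$ with
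$$G=\sum_Cq_C\cdot(u_C\circ L_C),\qquad u_C\text{ a polynomial of degree at most }n .$$
On $C$ we have $G\circ\phi=(q_C\circ\phi)u_C$. So $\mathcal V\subset\operatorname{ran}P_r$ for small $\lambda$, and $\dim\mathcal V\sim(1-\varepsilon)^m\Delta$.

Let $g=G\circ\phi$ have norm one. Each $u_C$ has $L^2$ norm $O(1)$ on a fixed closed cube in $C$ on which $q_C\circ\phi$ has no zero. Expanding in Legendre polynomials shows that the absolute values of the coefficients of $G$ sum to at most $e^{O(n)}$.

Fix a Taylor polynomial $\Theta$ of $e^{|\zeta|^2/2}$ with $|1-\Theta e^{-|\zeta|^2/2}|^2\le\varepsilon$ on $\phi(\mathcal X)$. Then $h=G\,\Theta\,e^{-|\zeta|^2/2}$ satisfies $\|h\|_{\mathcal H}^2\le e^{O(n)}n^n=o(1/\lambda)$. Uniformly in $g$,
$$\langle g,(1-S_\phi)g\rangle=\min_{h'\in\mathcal H}\big\{\|g-h'\circ\phi\|^2+\lambda\|h'\|^2_{\mathcal H}\big\}\le\varepsilon+o(1).$$
It follows that $\operatorname{Tr}(S_\phi P_r)\ge((1-\varepsilon)^{m+1}-o(1))\Delta$. Finally,
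$$\|S_\phi-P_r\|_{\rm HS}^2\le\operatorname{Tr}S_\phi+\operatorname{Tr}P_r-2\operatorname{Tr}(S_\phi P_r),$$
and we let $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 2

We need the scaling limit of polynomial projections. Pointwise limits are known for the ball and the simplex (Kroó and Lubinsky, 2013), and for centrally symmetric convex bodies (Huang, 2026). Linear regions need not be symmetric, but an integrated statement is enough here. As in Huang's work, the extremal function bounds the local spectrum. A dimension count in the manner of Berman (2009) does the rest.

**Lemma 5.** *Let $C\subset\mathcal X$ be an $m$-dimensional convex polytope. Let $P_r(x,y)$ be the kernel, extended by zero, of the projection of $L^2(C,dx)$ onto $\sqrt\rho$ times the polynomials of degree at most $r$. Then, in $L^2(C\times\mathbb R^m)$,*
$$k_r(x,u):=r^{-m}P_r(x,x+u/r)\ \longrightarrow\ k(x,u):=(2\pi)^{-m}\int_{\Omega_C(x)}e^{i\xi\cdot u}\,d\xi .$$

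*Proof.* We have $\|k_r(x,\cdot)\|^2=k_r(x,0)$ and $\|k(x,\cdot)\|^2=k(x,0)$. By the dimension count and (2),
$$\int_Ck_r(x,0)\,dx\to\frac1{m!}=\int_Ck(x,0)\,dx .$$
It therefore suffices to prove that
$$\int_C\big[\langle k_r(x,\cdot),k(x,\cdot)\rangle-k_r(x,0)\big]dx\to0.\tag{9}$$

The ratio $P_r(x,x)/\rho(x)$ is the maximum of $|U(x)|^2/\int_C|U|^2\rho$ over polynomials $U$ of degree at most $r$. Suppose that $x$ lies in a parallelepiped inside $C$, with affine coordinates $s\in[-1,1]^m$. The classical bounds for Legendre polynomials give
$$k_r(x,0)\lesssim\prod_j\min\big(r,(1-s_j^2)^{-1/2}\big).$$
Each point of a simplex has a relative neighborhood that is a parallelepiped. After triangulating, $C$ is thus a finite union of parallelepipeds. So $k_r(x,0)$ is $O(r^m)$ on $C$ and has an integrable majorant independent of $r$. It is also locally bounded in the interior. By dominated convergence, it remains to prove that the integrand of (9) tends to zero at each interior point $x$.

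Write $r^{-m}P_r(x,y)=\sqrt{\rho(y)}\,U_r(y)$. By the Cauchy–Schwarz inequality, the polynomial $U_r$ is bounded near $x$ and is $O(r^{m/2})$ on $C$. Hence
$$\tilde U_r(y)=U_r(y)\Big(1-\frac{(y-x)\cdot(y-x)}{(\operatorname{diam}C)^2}\Big)^{\lceil\sqrt r\rceil}$$
is uniformly bounded on $C$ and has degree at most $r+O(\sqrt r)$. At $y=x+u/r$, the new factor tends to one locally uniformly in $u\in\mathbb C^m$. The Bernstein–Walsh inequality $|U|\le\|U\|_{L^\infty(C)}e^{(\deg U)V_C}$ (Klimek, 1991) gives
$$|U_r(x+u/r)|\lesssim\exp\big((1+o(1))\,r\,V_C(x+u/r)\big).$$

The function $V_C$ is affinely covariant and decreases as $C$ grows. Comparison with a cube around $x$ shows that the right side is locally bounded in $u$. For real $a,v$, $0<\alpha<1$ and large $r$, the body $x+a/r+\alpha(C-x)$ lies in $C$. Hence
$$V_C(x+(a+iv)/r)\le V_C(x+iv/(\alpha r)).$$

Now use Montel's theorem and (2), and let $\alpha\to1$. Every subsequence of $k_r(x,\cdot)$ has a further subsequence that converges locally uniformly to an entire function $h$ with $|h(a+iv)|\lesssim e^{\beta_C(x,v)}$. The norms $\|k_r(x,\cdot)\|$ are bounded, so the convergence also holds weakly in $L^2$. By the Paley–Wiener theorem, $\hat h$ is supported in $\Omega_C(x)$. Thus $\langle h,k(x,\cdot)\rangle=h(0)$, and the integrand of (9) tends to zero. ∎

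The map $P(x,y)\mapsto r^{-m}P(x,x+u/r)$ multiplies squared $L^2$ norms by $r^{-m}$. Apply Lemma 5 to every linear region of $\phi$ and of $\psi$, and use Plancherel's theorem in $u$:
$$r^{-m}\|P_r^\phi-P_r^\psi\|_{\rm HS}^2\to(2\pi)^{-m}\int_{\mathcal X}\operatorname{vol}\big(\Omega_\phi(x)\triangle\Omega_\psi(x)\big)dx .$$
By Lemma 2, the projections can be replaced by the smoothers. ∎

### A.7 Proof of Corollary 3

The quantity $\sqrt{D_{\rm RBF}}$ is an $L^2$ distance between indicator functions determined by the partitions. By (2), their squared norms are $|\mathcal C_\phi|$ and $|\mathcal C_\psi|$. This gives the inequality, with equality exactly when $\Omega_\phi(x)\subset\Omega_\psi(x)$ for almost every $x$.

If $\mathcal C_\psi$ refines $\mathcal C_\phi$, this inclusion holds, because $\beta_C$ increases as $C$ shrinks. Otherwise, the interior of some $C'\in\mathcal C_\psi$ contains a boundary point $x_0$ of some $C\in\mathcal C_\phi$. Let $\ell$ be affine with $\ell(C)=[0,1]$ and $\ell(x_0)=0$. Projecting inscribed ellipses by $\ell$ gives
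$$\beta_C(x,\nabla\ell)\ge\frac{|\nabla\ell|^2}{\sqrt{\ell(x)(1-\ell(x))}}\longrightarrow\infty\qquad(x\to x_0).$$
Meanwhile $\beta_{C'}(x,\nabla\ell)$ stays bounded. So the inclusion fails on an open set.

Finally, if $D_{\rm RBF}=0$, then each partition refines the other, and they are equal. ∎
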